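# Rate-optimal parameter estimation for high-dimensional local models with Gaussian model error, without mixing or filter stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter estimation in data assimilation relies on forecasts that are assumed to be unbiased, which ensemble filters generally fail to deliver for nonlinear models. This paper removes that assumption for spatially local models with nondegenerate Gaussian model error and known error distributions. We construct an ensemble of short local model runs, with bounded signed weights, whose bias is negligible for every bounded local function of the state. The dynamics must be smooth in the parameter, but may be discontinuous in the state, strongly coupled and non-mixing. The observation errors may have any fixed size. Suppose that each of $p$ variables is observed independently, with probability bounded below, at each of $L$ times, where $L$ exceeds a fractional power of $\log(pL)$. Under an identification condition, the resulting estimator attains the optimal rate $(pL)^{-1/2}$ from any initial state, at the expected cost of $O(\log(pL))$ model runs. It is asymptotically normal when error correlations decay exponentially and $L$ is at most a small power of $p$. We verify the conditions for clipped, stochastically forced Lorenz'96 and shallow water models.

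**KEYWORDS:** bias correction, data assimilation, high dimension, localization, nonlinear system, parameter estimation

## 1 | INTRODUCTION

A geophysical model with $p$ variables, observed over $L$ time steps, supplies about $pL$ measurements of a few physical parameters. One would like to estimate these parameters with error $(pL)^{-1/2}$, at the cost of a few model runs and with valid confidence intervals. The obstacle is bias. A systematic forecast error does not average out over space, so it dominates the sampling error as $p$ grows.

Sun, Chen and Qiu [1] proposed a sequential estimator based on the ensemble Kalman filter (EnKF) [2, 3]. They divide time into segments, freeze the Kalman gains at the previous estimate, and minimize weighted forecast residuals. Their theory assumes that the mean forecast is conditionally unbiased (their Assumption S2). For nonlinear models, however, the EnKF generally differs from the Bayesian filter even with infinitely many members [4]. They leave two problems open: correcting biased forecasts, and localizing the procedure in high dimension.

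Existing theory does not settle these problems. Likelihood theory for hidden Markov models [5, 6] treats ergodic systems of fixed dimension. Block particle filters and the parameter estimators built on them [7, 8, 9] have dimension-free local error bounds, but require weak interactions and retain a bias at any fixed block size. Without weak interactions, the exact filter can be unstable even when the model is ergodic [10].

Some results do allow long-range dependence. They include consistency of maximum likelihood for partially observed Gibbs fields [11], asymptotic normality for fields observed exactly [12], and learning of binary fields from corrupted samples [13]. For continuous states with measurement error, deconvolution gives the parametric rate in scalar autoregressions when the suitably weighted regression function is smooth relative to the error density [14, 15].

This paper treats local models with known, nondegenerate Gaussian model error and a known observation error law. Under the conditions of Section 2, we achieve four objectives:

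1. a local ensemble whose bias is proved to be negligible, so that Assumption S2 is not needed;
2. a parameter estimator with the optimal rate, uniformly in the dimension and the initial state;
3. a cost equivalent to a logarithmic number of model runs;
4. asymptotically valid confidence intervals, when the segment is short relative to the dimension and error correlations decay exponentially.

We assume no stationarity, mixing, filter stability, weak coupling, small noise or continuity in the state. We know of no earlier result that gives the rate $(pL)^{-1/2}$ in this generality.

The method uses model error as a source of smoothness. We split the Gaussian density of the model error into a part that can be reproduced from perturbed observations and a small signed remainder. The remainder is passed one step back through the model. There it meets the previous model error and is split again. At lag $j$ in $\nu$ space dimensions, using the observations costs a factor $\exp(Cj^\nu)$, while the accumulated remainders contribute $\exp(-cj^{\nu+1})$. The series therefore converges whatever the size of $C$.

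Several ingredients come from earlier work. Extrapolation in the noise variance is the idea behind SIMEX [16]. Alternating an expensive finite-order step with dissipation is the strategy of Lebeau and Robbiano for controlling the heat equation [17]. We also use randomized truncation [18], the method of moments [19], and the segments and frozen pilot parameter of [1].

Section 2 gives the setting and an identification lemma. Section 3 constructs the method and states the theorems. Section 4 applies them, and Section 5 discusses their limits. The proofs are in the supplementary material (SM) following the references.

## 2 | PROBLEM SETTING AND BACKGROUND

Consider one time segment, relabelled as $\{1,\dots,L\}$. The state $X_t\in\mathbb R^p$ and the observation $Y_t$ satisfy

$$X_t=\mathcal M_t(X_{t-1},\theta^*)+\eta_t,\tag{1}$$

$$Y_t=H_t(X_t+e_t).\tag{2}$$

Here $\theta^*$ belongs to a compact box $\Theta\subset\mathbb R^d$ with nonempty interior. The known matrix $H_t$ selects the components $v$ for which $\chi_{t,v}=1$. The indicator $\chi_{t,v}$ is Bernoulli with known mean $\pi_{t,v}\in[0,1]$, so deterministic networks are included. The variables $X_0,\eta_t,e_t,\chi_{t,v}$ are mutually independent. The law of $X_0$ is arbitrary and unknown.

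The components carry a pseudometric $\operatorname{dist}$, so several variables may share a location. Write $B(v,r)$ for its closed balls, $x_S$ for a subvector, $Q_{t,S}$ for a principal submatrix, and $|\cdot|$ for the Euclidean norm. We fix a constant $b\ge1$, which may be arbitrarily large, and an integer $\nu\ge1$.

**(A1)** For all $v$ and $r\ge0$, the ball $B(v,r)$ has at most $b(1+r)^\nu$ elements. The component $\mathcal M_{t,v}(x,\theta)$ is Borel measurable and depends on $x$ only through $x_{B(v,1)}$. It is $C^{d+1}$ in $\theta$, and its partial derivatives in $\theta$ of orders $1,\dots,d+1$ are bounded by $b$.

**(A2)** $\eta_t\sim\mathcal N(0,Q_t)$, where $Q_t$ is known and $b^{-1}I\le Q_t\le bI$.

**(A3)** One of the following holds.

- (a) $e_t\sim\mathcal N(0,R_t)$, where $R_t$ is known and $b^{-1}I\le R_t\le bI$.
- (b) The components of $e_t$ are independent. For each there is a known signed measure $\beta_{t,v}$ of total variation at most $b$ such that $\operatorname{Law}(e_{t,v})*\beta_{t,v}=\mathcal N(0,b)$. In this case we put $R_t=bI$.

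For a fixed error law, case (b) holds with $b$ large if the ratio of $e^{-u^2/2}$ to its characteristic function belongs to $H^1(\mathbb R)$. Examples are the Laplace, logistic and Cauchy laws.

The estimator uses a deterministic set $\mathcal I$ of $N\ge2$ pairs $(t,v)$. Put

$$J=\lceil(\log N)^{1/(\nu+1)}\rceil,\qquad 
\mathcal R=\bigcup_{(t,v)\in\mathcal I}\{t-J+1,\dots,t+1\}\times B(v,J).$$

**(A4)** Every $(t,v)\in\mathcal I$ satisfies $J\le t\le L-1$, and $\pi_{s,u}\ge1/b$ for all $(s,u)\in\mathcal R$.

If all $\pi_{t,v}\ge1/b$ and $L\ge2\lceil(\log pL)^{1/(\nu+1)}\rceil$, one can take $N\ge pL/2$.

To allow drifting parameters and structural error, we also consider

$$X_t=A_t+\eta_t,\qquad |A_{s,u}-\mathcal M_{s,u}(X_{s-1},\theta^*)|\le\delta\quad\text{for }(s,u)\in\mathcal R,\tag{3}$$

where $A_t$ is any measurable function of $X_0,\dots,X_{t-1}$. Model (1) is a special case with $\delta=0$. No restriction is placed on $A_t$ outside $\mathcal R$, so a regional model may have unknown boundary forcing.

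Identification uses Fourier features of the model map. Fix frequencies $(\omega_q,\tau_q)$, $q=1,\dots,m$, with $0<\tau_1<\dots<\tau_m$. List each $B(v,1)$ in a fixed order, and truncate $\omega_q$ to that length. Define

$$f_{t,v}(x,\theta)=\big(\exp\{\mathrm i\,\omega_q'x+\mathrm i\,\tau_q\mathcal M_{t+1,v}(x,\theta)\}\big)_{q=1}^m,\qquad x\in\mathbb R^{B(v,1)},$$

$$F(\theta)=\frac1N\sum_{(t,v)\in\mathcal I}\mathbb E\{f_{t,v}(X_{t,B(v,1)},\theta)\mid X_0,\dots,X_{t-1}\}.$$

We identify $\mathbb C^m$ with $\mathbb R^{2m}$. For $c_0>0$, the identification event is

$$\mathcal E=\{|F(\theta)-F(\theta^*)|\ge c_0|\theta-\theta^*|\text{ for all }\theta\in\Theta\}.\tag{4}$$

It involves neither a filter nor the observation errors. For homogeneous models it follows from a condition on the local map and an energy bound.

**Lemma 1** *Assume (A1) and (A2). Suppose $\mathcal M_{t+1,v}(x,\theta)=g(x_{B(v,1)},\theta)$ for a single function $g$ and all $(t,v)\in\mathcal I$. Suppose also that neither of the following functions vanishes Lebesgue almost everywhere:*

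- *$g(\cdot,\theta)-g(\cdot,\tilde\theta)$, for any $\theta\ne\tilde\theta$;*
- *$y'\nabla_\theta g(\cdot,\theta)$, for any $\theta$ and any unit vector $y$.*

*Then for every $K>0$ there are frequencies and $c_0>0$, depending only on $g,\Theta,b,K$, such that $\mathcal E$ occurs whenever $N^{-1}\sum_{\mathcal I}|A_{t,B(v,1)}|^2\le K$. In particular, if the $\mathcal M_{t,v}$ are uniformly bounded and $\delta\le1$, the frequencies and $c_0$ can be chosen so that $\mathcal E$ always occurs.*

## 3 | METHODOLOGY

As in [1], a segment begins with a pilot value $\theta^\circ\in\Theta$ taken from the previous segment. The pilot need not be accurate. We freeze the ensemble members at $\theta^\circ$ and let their weights depend on $\theta$.

### 3.1 | Splitting the model error

Put $\lambda=2b^2$. For a time $t$ and a set $S$ of $n$ components with $\{t\}\times S\subset\mathcal R$, let $\gamma_s$ be the density of $\mathcal N(0,sQ_{t,S})$.

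A *weighted perturbed observation* $(W,\tilde Y)$ of $(t,S)$ is formed as follows.

1. Set $W=\prod_{u\in S}\chi_{t,u}/\pi_{t,u}$. If $W=0$, the value of $\tilde Y$ is irrelevant.
2. Add an independent $\mathcal N(0,\lambda Q_{t,S}-R_{t,S})$ vector to the observations on $S$.
3. In case (A3)(b), also add to each component an independent draw from $|\beta_{t,u}|/\|\beta_{t,u}\|$. Multiply $W$ by $\|\beta_{t,u}\|$ and by the sign of $\beta_{t,u}$ at that draw.

Then $|W|\le b^{2n}$, and for bounded $h$,

$$\mathbb E\{Wh(\tilde Y)\mid X_t\text{ and the past}\}=(\gamma_\lambda*h)(X_{t,S}).\tag{5}$$

Given the past, the state has density $\gamma_1$ around $A_{t,S}$, whereas the weighted observation has density $\gamma_{1+\lambda}$. To bridge this gap, define for an integer $k\ge1$

$$\kappa=\sum_{r=0}^k\frac{(-2\lambda)^r}{r!}\,\partial_s^r\gamma_s\Big|_{s=\lambda},\qquad
\rho=\gamma_1-\sum_{r=0}^k\frac{(-2\lambda)^r}{r!}\,\partial_s^r\gamma_s\Big|_{s=1+2\lambda},\tag{6}$$

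and put $\phi=\gamma_{4+8\lambda}$. These functions are even and explicit. The $r$-th summand in (6) equals $(2\lambda/s)^r\gamma_s(x)$ times the Laguerre polynomial of degree $r$ and index $n/2-1$, evaluated at $x'Q_{t,S}^{-1}x/(2s)$.

**Lemma 2** *Under (A2), $\gamma_1=\gamma_{1+\lambda}*\kappa+\rho$. There are $C_1,c_1>0$, depending only on $b$, such that for all $x\in\mathbb R^n$ and $z\in\mathbb C^n$,*

$$|\kappa(x)|\le e^{C_1n+2k}\phi(x),\qquad |\rho(x-z)|\le e^{C_1n+C_1|z|^2-c_1k}\phi(x).$$

Thus a degree $k$ proportional to $n$ makes the remainder exponentially small in $n$, at a cost that is only exponential in $n$.

### 3.2 | Signed local ensemble

Fix $(t,v)\in\mathcal I$ and a large integer $a$. For $j\ge0$ put

$$S_j=B(v,j+1),\qquad k_j=a(j+2)^\nu.$$

Let $\kappa_j,\rho_j,\phi_j$ be the functions above for time $t-j$, set $S_j$ and degree $k_j$.

There is one potential member for each lag $j=0,\dots,J-1$, and every member uses fresh random variables. Member $j$ is generated only if a Bernoulli variable $I_j$ with mean $2^{-j}$ equals one. It starts from a weighted perturbed observation $(W,\tilde Y)$ of $(t-j,S_j)$ and runs forward on shrinking windows:

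$$Z_j=\tilde Y+\xi_j,\qquad Z_l=\mathcal M_{t-l}(Z_{l+1},\theta^\circ)_{S_l}+\xi_l,\quad l=j-1,\dots,0,\tag{7}$$

where the $\xi_l\sim\phi_l$ are independent. Locality makes each step well defined. The member is $X_j^a=Z_0$, and its weight is

$$w_j(\theta)=2^jI_j\,W\,\frac{\kappa_j(\xi_j)}{\phi_j(\xi_j)}\prod_{l=0}^{j-1}\frac{\rho_l\{Z_l-\mathcal M_{t-l}(Z_{l+1},\theta)_{S_l}\}}{\phi_l(\xi_l)}.\tag{8}$$

The ensemble estimate of $h(X_{t,S_0})$ is

$$\mu_{t,v}^\theta(h)=\sum_{j=0}^{J-1}w_j(\theta)\,h(X_j^a).\tag{9}$$

### 3.3 | Sequential algorithm for parameter estimation

Take fresh weighted perturbed observations $(W,\tilde Y)$ of $(t,S_0)$ and $(W^+,\tilde Y^+)$ of $(t+1,\{v\})$. The observed counterpart of $f_{t,v}$ is

$$G_{t,v}=WW^+\Big(\exp\Big\{\mathrm i\,\omega_q'\tilde Y+\mathrm i\,\tau_q\tilde Y^++\tfrac\lambda2\omega_q'Q_{t,S_0}\omega_q+\tfrac{1+\lambda}2\tau_q^2Q_{t+1,vv}\Big\}\Big)_{q=1}^m.$$

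The residuals and the estimator are

$$\psi_{t,v}(\theta)=G_{t,v}-\mu_{t,v}^\theta\{f_{t,v}(\cdot,\theta)\},\qquad
\Psi(\theta)=\frac1N\sum_{\mathcal I}\psi_{t,v}(\theta),\qquad
\hat\theta\in\arg\min_{\theta\in\Theta}|\Psi(\theta)|^2.\tag{10}$$

Each segment is processed in four steps.

1. **(Ensemble)** Generate the members (7) and the vectors $G_{t,v}$ once.
2. **(Loss function)** For a candidate $\theta$, recompute the weights (8) and evaluate (10).
3. **(Optimization)** Compute $\hat\theta$, or compute $\check\theta$ by the grid search below.
4. **(Update)** Use the estimate as the next pilot, and in whichever filter produces the operational state estimate.

The grid search starts from $\theta_0=\theta^\circ$ and uses radii $r_s=2^{-s}\operatorname{diam}\Theta$. At stage $s$, choose $\theta_{s+1}$ to minimize $|\Psi|$ over a minimal $\epsilon r_s$-net of $\{\theta\in\Theta:|\theta-\theta_s|\le r_s\}$, where $\epsilon$ is a small constant. The output $\check\theta$ is the value after $\lceil\log_2N\rceil$ stages.

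### 3.4 | Theoretical properties

Let $\mathcal F_s$ be generated by $X_0,\theta^\circ$ and all errors and indicators up to time $s$. It also contains the auxiliary variables of every perturbed observation taken, and every member started, by time $s$.

Throughout, $a$ is a sufficiently large fixed integer. The constants $a,\epsilon,c,C$ depend only on $b,\nu,\Theta,c_0$ and the frequencies. They do not depend on $p,L,N,\theta^\circ$ or the law of $X_0$.

**Theorem 3** *Under (2), (3) and (A1)–(A4), the following hold.*

*(i) $\sum_j|w_j(\theta)|\le C$ for all $\theta$. Computing (9) takes at most $C$ evaluations of scalar model components in expectation.*

*(ii) For every Borel function $h$ with $|h|\le1$,*

$$\big|\mathbb E\{\mu_{t,v}^{\theta^*}(h)-h(X_{t,B(v,1)})\mid\mathcal F_{t-J}\}\big|\le N^{-2}+\delta.$$

*(iii) For all Borel functions $h_{t,v}$ with $|h_{t,v}|\le1$,*

$$\mathbb E\Big|\frac1N\sum_{\mathcal I}\{\mu_{t,v}^{\theta^*}(h_{t,v})-h_{t,v}(X_{t,B(v,1)})\}\Big|^2\le C(N^{-1}+\delta^2).\tag{11}$$

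Part (ii) conditions on the history $J$ steps back. This differs from Assumption S2 of [1], but it is a proved property and is enough for our purpose. Part (iii) concerns the realized hidden trajectory. For example, when $\delta=0$, the fraction of space-time points at which the true state exceeds a threshold is estimated with error $O(N^{-1/2})$.

**Theorem 4** *Under the assumptions of Theorem 3,*

$$\mathbb E\big(|\hat\theta-\theta^*|^2\,\mathbf 1_{\mathcal E}\big)\le C(N^{-1}+\delta^2).\tag{12}$$

*The same bound holds for $\check\theta$, which requires at most $CN\log N$ evaluations of scalar model components in expectation. With $\mathbf 1_{\mathcal E}$ inserted in the expectation, (11) remains valid when $\theta^*$ is replaced by either estimator.*

*Conversely, suppose that (1) holds and that the law of $X_0$ does not depend on $\theta^*$. Then every estimator based on the segment has maximal mean squared error over $\Theta$ at least $c/(pL)$, even if $X_0,\dots,X_L$ are revealed.*

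When $N\ge pL/2$, $\delta=0$ and $\mathcal E$ always occurs, the two bounds match in order. Noise and randomly missing observations then cost only a constant factor relative to observing the whole state.

**Remark** Consider a record of length $T$ with a drifting parameter satisfying $|\theta_t-\theta_s|\le(|t-s|/T)^\alpha$, where $0<\alpha\le1$. Then (3) holds with $\delta=b\sqrt d\,(L/T)^\alpha$. Take $L\asymp T(pT)^{-1/(2\alpha+1)}$. Provided this choice permits $N\ge pL/2$, the bound (12) becomes $C(pT)^{-2\alpha/(2\alpha+1)}$.

For confidence intervals, put $\ell=2L+\log^2N$ and $\hat\Gamma=\nabla\Psi(\hat\theta)$, and define

$$\hat\Sigma=\frac1N\sum_{\substack{(t,v),(s,u)\in\mathcal I\\ \operatorname{dist}(u,v)\le\ell}}\psi_{t,v}(\hat\theta)\psi_{s,u}(\hat\theta)',\qquad
\hat V=(\hat\Gamma'\hat\Gamma)^{-1}\hat\Gamma'\hat\Sigma\hat\Gamma(\hat\Gamma'\hat\Gamma)^{-1}.$$

**Theorem 5** *Consider a sequence of models (1)–(2) satisfying (A1)–(A4), with fixed constants and frequencies and a fixed interior point $\theta^*$. Suppose that $N\to\infty$, $\mathbb P(\mathcal E)\to1$, $L\le N^{1/(4\nu+5)}$, and*

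$$|Q_{t,uv}|,\ |R_{t,uv}|\le b\,e^{-\operatorname{dist}(u,v)/b}.$$

*Then $\hat V$ is defined and positive definite with probability tending to one, and*

$$\sqrt N\,\hat V^{-1/2}(\hat\theta-\theta^*)\longrightarrow\mathcal N_d(0,I)\quad\text{in distribution}.$$

Hence $\hat\theta_i\pm z_{1-\alpha/2}(\hat V_{ii}/N)^{1/2}$ has asymptotic coverage $1-\alpha$. This holds in every segment, including the first.

## 4 | APPLICATIONS

### 4.1 | Lorenz'96 model

The Lorenz'96 system [20] on a ring of $p\ge17$ components is

$$\dot x_v=(x_{v+1}-x_{v-2})x_{v-1}-x_v+\theta.$$

Let $\mathcal M$ be one fourth-order Runge–Kutta step of length $\Delta t=0.05$, applied after clipping each input to $[-K,K]$. The level $K>0$ is arbitrary but fixed. Take Gaussian errors with the covariances used in [1],

$$Q_{uv}=\sigma_1\,0.3^{|u-v|},\qquad R_{uv}=\sigma_2\,0.1^{|u-v|}.$$

**Corollary 6** *Fix $K,\sigma_1,\sigma_2>0$, $\pi\in(0,1]$ and a compact interval $\Theta$. Put $J_0=\lceil\sqrt{\log pL}\,\rceil$. For suitable fixed frequencies and a suitable $\mathcal I$, the following hold for every initial state and every $\theta^*\in\Theta$.*

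*(i) Suppose each component is observed independently at each time with probability $\pi$, and $L\ge2J_0$. Then $\mathbb E|\hat\theta-\theta^*|^2\le C/(pL)$. If also $\theta^*$ is interior, $p\to\infty$ and $L\le p^{1/9}$, the conclusion of Theorem 5 holds.*

*(ii) Suppose the network is fixed in time, with each component selected independently with probability $\pi$. Let $p\to\infty$ with $2J_0\le L\le p^{O(1)}$. With probability tending to one over the network, the conditional mean squared error is at most $(pL)^{-1}\exp(C\sqrt{\log pL})$.*

*(iii) Suppose only $16\lceil\sqrt{\log L}\,\rceil+1$ consecutive components are observed, at every time, and $L\ge4$. Then $\mathbb E|\hat\theta-\theta^*|^2\le C/L$, uniformly in $p$.*

*Proof.* Let $\operatorname{dist}$ be cyclic distance divided by eight. Each model component is one fixed polynomial in $\theta$ and the clipped variables in $B(v,1)$. Thus the model is bounded and (A1) holds with $\nu=1$. Both covariance matrices have spectra bounded away from zero and infinity, and exponentially decaying entries.

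At $x=0$, all Runge–Kutta stages are spatially constant, so

$$g(0,\theta)=\big(\Delta t-\Delta t^2/2+\Delta t^3/6-\Delta t^4/24\big)\theta.$$

By continuity in $x$, both conditions of Lemma 1 hold. Hence $\mathcal E$ always occurs.

For (i), use all pairs with $J_0\le t<L$. For (ii), divide the ring into disjoint blocks of length $16J_0+1$. The number of fully observed blocks is binomial with mean $pe^{-O(J_0)}\to\infty$, and we use their centres. For (iii), use the centre of the observed stretch. Theorems 4 and 5 give the claims. ∎

### 4.2 | Shallow water equations and non-ergodic dynamics

Discretize the shallow water equations of [1] on a periodic grid of size at least $3\times3$, using centred differences and an Euler step. Keep the mesh and time step fixed, clip the inputs, and add model error satisfying (A2). Then (A1) holds with $\nu=2$. The update of the first velocity component has the form

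$$g_0(x)+\theta_1g_1(x)+\theta_2g_2(x).$$

Here $g_1$ is a nonzero multiple of the discrete Laplacian of that component, and $g_2$ is a nonzero multiple of the other velocity component. These functions are linearly independent, so Lemma 1 applies when $\mathcal I$ consists of first velocity components. Under (A3) and (A4), the diffusion and Coriolis parameters are therefore estimated with mean squared error $C/N$. Any known bounded local switching rule may be added to $g_0$.

The assumptions also allow phase transitions. On a two-dimensional torus, take $Q_t=I$ and $\Theta\subset(0,\infty)$. Let $\mathcal M_v(x,\theta)$ be $\theta$ times the majority sign of $x$ at $v$ and its northern and eastern neighbours. The signs of $X_t$ form Toom's automaton, which is non-ergodic on the infinite lattice for large $\theta$ [21]. Lemma 1 applies, and under (A3) and (A4) the bound (12) is uniform over $\Theta$ and over the size of the torus.

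## 5 | CONCLUSION AND DISCUSSION

For local models with known, nondegenerate Gaussian model error and the observation schemes considered here, estimating parameters at the optimal rate does not require solving the filtering problem. The model error and the polynomial growth of spatial neighbourhoods suffice to remove the bias, however strong the coupling.

The results have three main limits.

- The constants in the proofs are very large, particularly for sparse or noisy observations. We prove optimality of the rate, not attainment of the Cramér–Rao bound, and we report no numerical experiments.
- The error laws must be known, and the model error must be Gaussian and nondegenerate. In this respect our assumptions are stronger than those of [1].
- Every variable in the region $\mathcal R$ must have a chance of being observed. Physical fields that are never measured anywhere are not covered.

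Whether full efficiency can be attained at comparable cost without mixing remains open.

## SUPPLEMENTARY MATERIAL

### S1 | Proof of Lemma 1

Let $\mathcal P$ be the set of laws of a pair $(A,Q)$ on the local window with $\mathbb E|A|^2\le K$ and $b^{-1}I\le Q\le bI$. This set is weakly compact. For $P\in\mathcal P$, let $\varphi_P$ be the density of the $P$-mixture of $\mathcal N(A,Q)$. It is everywhere positive, and $P\mapsto\varphi_P$ is continuous in $L^1$ by Scheffé's lemma.

Consider the compact set of $(P,\theta,y,s)$ with $P\in\mathcal P$, $|y|=1$, $s\ge0$ and $\theta,\theta+sy\in\Theta$. On this set define

$$T_{\omega,\tau}=\int e^{\mathrm i\omega'x}\Big[\int_0^1y'\nabla_\theta e^{\mathrm i\tau g(x,\theta+rsy)}\,dr\Big]\varphi_P(x)\,dx.$$

By (A1) and dominated convergence, $T_{\omega,\tau}$ is jointly continuous in $(P,\theta,y,s)$ and the frequencies.

Suppose that at some point $T_{\omega,\tau}=0$ for all $\omega$ and all positive rational $\tau$. By uniqueness of Fourier transforms, the bracket vanishes for almost every $x$ and all such $\tau$. If $s>0$, this forces $g(x,\theta+sy)=g(x,\theta)$ almost everywhere. If $s=0$, it forces $y'\nabla_\theta g(x,\theta)=0$ almost everywhere. Both are excluded.

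Compactness now gives finitely many frequencies for which $\sum_q|T_{\omega_q,\tau_q}|^2$ has a positive minimum. A small perturbation makes the $\tau_q$ distinct and leaves a positive minimum $c_0^2$.

Take $P$ to be the empirical law of $(A_{t,B(v,1)},Q_{t,B(v,1)})$ over $\mathcal I$. Then $F(\theta+sy)-F(\theta)=s\,(T_{\omega_q,\tau_q})_q$, which proves (4). ∎

### S2 | Proof of Lemma 2

Differentiating $\gamma_{1+\lambda}*\gamma_s=\gamma_{1+\lambda+s}$ in $s$ proves the identity.

For the bounds, change variables so that $Q_{t,S}=I$. This increases $|z|^2$ by a factor of at most $b$. Put $\bar s=1+2\lambda$. For $x\in\mathbb C^n$, the function

$$\gamma_\zeta(x)=(2\pi\zeta)^{-n/2}\exp\{-x'x/(2\zeta)\}$$

is holomorphic in $\operatorname{Re}\zeta>0$. On the disc $|\zeta-\bar s|\le\bar s-1/2$ we have $|\zeta|\ge1/2$ and $\operatorname{Re}(1/\zeta)\ge1/(2\bar s)$. Hence, for real $x$ and complex $z$,

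$$\operatorname{Re}\frac{(x-z)'(x-z)}{2\zeta}\ge\frac{|x|^2}{4\bar s}-2|x||z|-|z|^2\ge\frac{|x|^2}{8\bar s}-(8\bar s+1)|z|^2.$$

Since $\phi=\gamma_{4\bar s}$, it follows that on this disc

$$|\gamma_\zeta(x-z)|\le(8\bar s)^{n/2}e^{(8\bar s+1)|z|^2}\phi(x).\tag{S1}$$

The function $\rho$ is the remainder at $\zeta=1$ of the Taylor expansion about $\bar s$. By Cauchy's inequality, the $r$-th term of this expansion is at most $\{2\lambda/(2\lambda+1/2)\}^r$ times the right side of (S1). Summing over $r>k$ gives the bound for $\rho$, with $c_1=\log\{1+1/(4\lambda)\}$.

The disc $|\zeta-\lambda|\le\lambda/2$ lies inside the first disc. So the $r$-th term of $\kappa$ is at most $4^r(8\bar s)^{n/2}\phi$. Summing over $r\le k$ gives the bound for $\kappa$. ∎

### S3 | A variance bound

Fix an integer $j\ge-1$. Call $(D_{t,v})_{(t,v)\in\mathcal I}$ a *local difference array of lag $j$* if:

- $D_{t,v}$ is $\mathcal F_{t-j}$-measurable and has mean zero given $\mathcal F_{t-j-1}$;
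- given $\mathcal F_{t-j-1}$, it depends only on $(\eta,e,\chi)_{t-j}$ restricted to $B(v,j+1)$, and on auxiliary variables used by no other pair.

**Lemma S1** *If such an array is real and bounded by $K$, then $\mathbb E(\sum_{\mathcal I}D_{t,v})^2\le b(1+b^2)(2j+3)^\nu K^2N$.*

*Proof.* Terms with different $t$ are orthogonal. Fix $t$ and condition on $\mathcal F_{t-j-1}$. By (A1) and greedy colouring, the centres can be divided into at most $b(2j+3)^\nu$ classes such that the balls $B(v,j+1)$ within a class are disjoint. Consider a class with $n$ centres.

Write $\eta_{t-j}$ as the sum of a $\mathcal N(0,b^{-1}I)$ vector and an independent Gaussian remainder. In case (A3)(a), split $e_{t-j}$ in the same way. Let $U$ collect the remainders. Its covariance is at most $bI$.

Given $U$, the $n$ terms are independent. Their sum therefore has conditional variance at most $nK^2$.

The conditional mean of each term is a function bounded by $K$, convolved with $\mathcal N(0,b^{-1}I)$. Its gradient in $U$ thus has norm at most $\sqrt bK$. These gradients involve disjoint coordinates. The Gaussian Poincaré inequality, $\operatorname{Var}h(U)\le b\,\mathbb E|\nabla h(U)|^2$, bounds the variance of the sum of the conditional means by $b^2nK^2$.

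Each class thus contributes variance at most $(1+b^2)nK^2$. Apply Cauchy–Schwarz over the classes and sum over $t$. ∎

### S4 | The telescoping identity and proof of Theorem 3

For a function of $\theta$, put

$$\|h\|=\sum_{|\alpha|\le d+1}\frac1{\alpha!}\sup_\Theta|\partial^\alpha h|.$$

This norm is submultiplicative, by Leibniz's rule.

Let $z(\theta)=\mathcal M_{t-j}(x,\theta)_{S_j}-\mathcal M_{t-j}(x,\theta^\circ)_{S_j}$, and let $n_j$ be the size of $S_j$. By (A1), the components of $z$ and their derivatives are bounded uniformly in $x$.

Apply Lemma 2 and Cauchy's inequality on the unit polydisc about $z(\theta)$. Every partial derivative of $\rho_j$ of order at most $d+1$, evaluated at $\xi-z(\theta)$, is then bounded by $e^{Cn_j-c_1k_j}\phi_j(\xi)$. The chain rule introduces at most $Cn_j^{d+1}$ terms with bounded coefficients. The same argument applies with $z=0$. Hence, with $C_2$ independent of $a$,

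$$\|\rho_j\{\xi-z(\cdot)\}\|\le e^{C_2n_j-c_1k_j}\phi_j(\xi),\qquad \sum_{u\in S_j}|\partial_u\rho_j(\xi)|\le e^{C_2n_j-c_1k_j}\phi_j(\xi).\tag{S2}$$

Put $\bar a=c_1a/\{2(\nu+1)\}$. Choose $a\ge2C_2b/c_1$ so large that

$$\bar a\ge2,\qquad 2e^{-\bar a}\,b\sqrt{md}\le c_0/2.\tag{S3}$$

Since $n_j\le b(j+2)^\nu$, the exponential factor in (S2) is at most $\varepsilon_j=\exp\{-c_1a(j+2)^\nu/2\}$. Moreover,

$$\prod_{l<j}\varepsilon_l\le e^{-\bar aj^{\nu+1}}.\tag{S4}$$

In (8), the argument of $\rho_l$ has the form $\xi_l-z(\theta)$. Lemma 2, (S2) and (S4) therefore give

$$\|w_j\|\le2^jb^{2n_j}e^{C_1n_j+2k_j}e^{-2j^{\nu+1}}\le Ce^{-j^{\nu+1}}.\tag{S5}$$

The last inequality holds because all the positive exponents are $O\{(j+2)^\nu\}$.

**Lemma S2** *Let $f(x,\theta)$ be Borel in $x\in\mathbb R^{S_0}$ and $C^{d+1}$ in $\theta$, with $\sup_x\|f(x,\cdot)\|\le K$. The function $f$ may depend on $(t,v)$. Then*

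$$f(X_{t,S_0},\theta)-\mu_{t,v}^\theta\{f(\cdot,\theta)\}=\sum_{j<J}D_j(\theta)+E(\theta)+\Lambda(\theta).\tag{S6}$$

*As $(t,v)$ varies, $D_j(\theta)$ and its derivatives of order at most $d+1$ form local difference arrays of lag $j$. Furthermore,*

$$\|D_j\|\le CKe^{-j^{\nu+1}},\qquad \|\Lambda\|\le KN^{-2},\qquad |E(\theta)|\le2e^{-\bar a}\sup|f|\,\big(\delta+b\sqrt d\,|\theta-\theta^*|\big).$$

*Proof.* Set $f_0=f$ and, for $x\in\mathbb R^{S_{j+1}}$,

$$f_{j+1}(x,\theta)=\{\rho_j*f_j(\cdot,\theta)\}\big(\mathcal M_{t-j}(x,\theta)_{S_j}\big).$$

Since $\rho_j$ is even, this equals

$$\int\rho_j\{\xi-z(\theta)\}\,f_j\big(\mathcal M_{t-j}(x,\theta^\circ)_{S_j}+\xi,\theta\big)\,d\xi.$$

Differentiating this expression in $\theta$ requires no regularity in the state. By (S2) and (S4),

$$\sup_x\|f_j(x,\cdot)\|\le Ke^{-\bar aj^{\nu+1}},\qquad \sup|f_j|\le e^{-\bar aj^{\nu+1}}\sup|f|.\tag{S7}$$

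We now suppress the argument $\theta$ of $f_j$. In $w_j(\theta)f(X_j^a)$, integrate out $\xi_0,\dots,\xi_{j-1}$ in that order. Integration over $\xi_l$ turns the $l$-th factor of the product in (8), multiplied by $f_l(Z_l)$, into $f_{l+1}(Z_{l+1})$. Integrating next over $\xi_j$ and $I_j$ leaves $W(\kappa_j*f_j)(\tilde Y)$. By (5) and (3),

$$\mathbb E\{w_j(\theta)f(X_j^a)\mid\mathcal F_{t-j-1}\}=(\gamma_{1+\lambda}*\kappa_j*f_j)(A_{t-j,S_j}).$$

On the other hand,

$$\mathbb E\{f_j(X_{t-j,S_j})\mid\mathcal F_{t-j-1}\}=(\gamma_1*f_j)(A_{t-j,S_j}).$$

Lemma 2 now shows that

$$D_j=f_j(X_{t-j,S_j})-w_j(\theta)f(X_j^a)-(\rho_j*f_j)(A_{t-j,S_j})$$

is conditionally centred for every $\theta$. It has the required locality, because member $j$ uses no data other than those on $S_j$ at time $t-j$. Its last term is the conditional mean of the first two, so (S5) and (S7) give the bound on $\|D_j\|$. This bound also justifies differentiating the conditional expectation.

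Define

$$E_j=(\rho_j*f_j)(A_{t-j,S_j})-f_{j+1}(X_{t-j-1,S_{j+1}}).$$

Then

$$f_j(X_{t-j,S_j})-w_j(\theta)f(X_j^a)=D_j+E_j+f_{j+1}(X_{t-j-1,S_{j+1}}).$$

Summing over $j<J$ gives (S6), with $E=\sum_jE_j$ and $\Lambda=f_J(X_{t-J,S_J})$. The bound on $\Lambda$ follows from (S7), since $\bar aJ^{\nu+1}\ge2\log N$.

Finally, $E_j$ is the difference of the values of $\rho_j*f_j$ at two points whose distance in the maximum norm is at most $\delta+b\sqrt d\,|\theta-\theta^*|$. By the second inequality in (S2), the Lipschitz constant of $\rho_j*f_j$ in this norm is at most

$$\sup|f|\prod_{l\le j}\varepsilon_l\le e^{-\bar a(j+1)^{\nu+1}}\sup|f|.$$

These constants sum to at most $2e^{-\bar a}\sup|f|$. ∎

*Proof of Theorem 3.* The bound on the weights is (S5). Member $j$ needs $O\{(j+2)^{\nu+1}\}$ model evaluations and is generated with probability $2^{-j}$. This proves (i).

For (ii), apply (S6) with $f=h$ and $\theta=\theta^*$. Every $D_j$ has mean zero given $\mathcal F_{t-J}$, and $2e^{-\bar a}\le1$.

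For (iii), average (S6) over $\mathcal I$. By Lemma S1 and Minkowski's inequality, the average of $\sum_jD_j$ has $L^2$ norm at most

$$CN^{-1/2}\sum_{j\ge0}(2j+3)^{\nu/2}e^{-j^{\nu+1}}\le CN^{-1/2}.$$

The remaining terms are bounded by $\delta+N^{-2}$. ∎

### S5 | Proof of Theorem 4

Fix $(t,v)$ and omit it from the notation. By (5),

$$\mathbb E(G\mid\mathcal F_t)=W\Big(\exp\big\{\mathrm i\,\omega_q'\tilde Y+\tfrac\lambda2\omega_q'Q_{t,S_0}\omega_q+\mathrm i\,\tau_qA_{t+1,v}\big\}\Big)_q.$$

Let $G^\circ$ be the same expression with $A_{t+1,v}$ replaced by $\mathcal M_{t+1,v}(X_t,\theta^*)$. Then $|\mathbb E(G\mid\mathcal F_t)-G^\circ|\le C\delta$.

Put $\bar f(\theta)=\mathbb E\{f(X_{t,S_0},\theta)\mid\mathcal F_{t-1}\}$. Another use of (5) gives $\mathbb E(G^\circ\mid\mathcal F_{t-1})=\bar f(\theta^*)$. We decompose

$$\begin{aligned}\psi(\theta)={}&\{G-\mathbb E(G\mid\mathcal F_t)\}+\{G^\circ-\bar f(\theta^*)\}+\{\bar f(\theta)-f(X_{t,S_0},\theta)\}\\
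&+\{\mathbb E(G\mid\mathcal F_t)-G^\circ\}+\{\bar f(\theta^*)-\bar f(\theta)\}+\{f(X_{t,S_0},\theta)-\mu^\theta(f)\}.\end{aligned}$$

The first three terms and their derivatives are bounded local difference arrays of lags $-1$, $0$ and $0$. Lemma S2 applies to the last term, with $K\le C$ and $\sup|f|=\sqrt m$. Averaging over $\mathcal I$ yields

$$\Psi(\theta)=F(\theta^*)-F(\theta)+\bar E(\theta)+\bar D(\theta).\tag{S8}$$

Here $\bar D$ collects all the difference arrays and $\Lambda$, while $\bar E$ collects $E$ and the fourth term. By (S3) and Lemma S1,

$$|\bar E(\theta)|\le C\delta+\tfrac{c_0}2|\theta-\theta^*|,\qquad \mathbb E|\partial^\alpha\bar D(\theta)|^2\le C/N\quad(|\alpha|\le d+1).\tag{S9}$$

On a box, applying the fundamental theorem of calculus in each coordinate gives

$$\sup_\Theta|\bar D|\le C\sum_{\alpha\in\{0,1\}^d}\int_\Theta|\partial^\alpha\bar D|.$$

Thus $\Xi=\sup_\Theta|\bar D|+C\delta$ satisfies $\mathbb E\Xi^2\le C(N^{-1}+\delta^2)$.

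By (S5), $\|\psi_{t,v}\|\le C$, so $\Psi$ has a deterministic Lipschitz constant $C_3$. Also $|\Psi(\theta^*)|\le\Xi$. On $\mathcal E$ we therefore have

$$\tfrac{c_0}2|\theta-\theta^*|-\Xi\le|\Psi(\theta)|\le C_3|\theta-\theta^*|+\Xi.\tag{S10}$$

Since $|\Psi(\hat\theta)|\le|\Psi(\theta^*)|$, it follows that $|\hat\theta-\theta^*|\le4\Xi/c_0$. This proves (12).

For the grid search, take $\epsilon=c_0/(8C_3)$. If $|\theta_s-\theta^*|\le r_s$, then (S10) gives

$$|\theta_{s+1}-\theta^*|\le r_s/4+4\Xi/c_0.$$

The right side is at most $r_{s+1}$ as long as $r_s\ge16\Xi/c_0$. At the first stage where this condition fails, the error is at most $r_s$, and all later moves total at most $2r_s$. Hence on $\mathcal E$,

$$|\check\theta-\theta^*|\le\operatorname{diam}\Theta/N+48\Xi/c_0.$$

Each net has a bounded number of points, so the cost follows from Theorem 3(i). The assertion about (11) holds because $\sum_j\|w_j\|\le C$.

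For the lower bound, the conditional law of the observations given the states does not depend on the parameter. The Kullback–Leibler divergence between the complete-data laws at $\theta$ and $\tilde\theta$ is therefore at most

$$\frac b2\sum_{t=1}^L\mathbb E_\theta\big|\mathcal M_t(X_{t-1},\theta)-\mathcal M_t(X_{t-1},\tilde\theta)\big|^2\le\frac{b^3d}2\,pL\,|\theta-\tilde\theta|^2.$$

Choose $|\theta-\tilde\theta|=c(pL)^{-1/2}$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Under one of the two laws, any estimator then has error at least $|\theta-\tilde\theta|/2$ with probability at least $1/4$. ∎

### S6 | Proof of Theorem 5

Condition on $\mathcal F_0$. Outside an event of vanishing probability, $\mathbb P(\mathcal E^c\mid\mathcal F_0)\le\mathbb P(\mathcal E^c)^{1/2}$. It therefore suffices to treat arbitrary deterministic sequences $(X_0,\theta^\circ)$ for which $\mathbb P(\mathcal E)\to1$.

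**Step 1: moments.** At $\theta^*$ and with $\delta=0$, Section S5 gives

$$|\mathbb E\psi_{t,v}(\theta^*)|\le CN^{-2},\qquad \Sigma_N:=\operatorname{Var}\{\sqrt N\Psi(\theta^*)\}\le CI.$$

We show that also $\Sigma_N\ge cI$. The Gaussian perturbation in $\tilde Y^+$ has variance at least $b\ge1$. It can thus be written with an independent standard normal summand $U_{t,v}$, which enters only $G_{t,v}$.

Condition on everything except these summands. The vectors $G_{t,v}$ are then independent, and each has the form $(\alpha_qe^{\mathrm i\tau_qU_{t,v}})_q$. If all the entries used by $G_{t,v}$ are observed, then every $|\alpha_q|\ge1$. By (A1) and (A4), this event has probability bounded below.

The functions $1,\cos(\tau_qu),\sin(\tau_qu)$, $q\le m$, are linearly independent. On that event, the conditional covariance of $G_{t,v}$ is therefore at least $cI$. The law of total variance gives $\Sigma_N\ge cI$.

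**Step 2: reduction to local dependence.** By (1) and (A1), the function $\psi_{t,v}$ depends only on its own auxiliary variables and on the errors and indicators in $\{1,\dots,L\}\times B(v,L)$. At most $Nb(1+L)^\nu$ components are involved in total.

Restrict $Q_t$, and in case (A3)(a) also $R_t$, to these components. Set to zero all entries at distance greater than $\log^2N$. In Frobenius norm, the change is smaller than every negative power of $N$. The new matrices are thus positive definite for large $N$. The Gaussian divergence formula and Pinsker's inequality show that the joint law of the relevant errors changes by $O(N^{-10})$ in total variation.

The residuals and their derivatives are bounded, so this change is negligible in all the distributions and moments used in Step 3. Under the new law, two families of residuals are independent whenever their centres are more than $\ell$ apart. The residuals thus have a dependency graph with neighbourhoods of size at most

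$$\Delta=Lb(1+\ell)^\nu=O\big(N^{(\nu+1)/(4\nu+5)}\big).$$

In particular, $\Delta^4/N\to0$.

**Step 3: limits at $\theta^*$.** We use the following form of [22, Theorem 3.6]. Let centred variables $T_i$ have a dependency graph with neighbourhoods of size at most $\Delta$, and let $\sigma^2=\operatorname{Var}\sum_iT_i$. The Wasserstein distance from $\sum_iT_i/\sigma$ to $\mathcal N(0,1)$ is at most an absolute constant times

$$\frac{\Delta^2}{\sigma^3}\sum_i\mathbb E|T_i|^3+\frac{\Delta^{3/2}}{\sigma^2}\Big(\sum_i\mathbb ET_i^4\Big)^{1/2}.$$

For any unit linear combination of the centred residuals, Step 1 makes this $O(\Delta^2/\sqrt N)=o(1)$. Hence $\sqrt N\Psi(\theta^*)\to\mathcal N(0,\Sigma)$ along any subsequence on which $\Sigma_N\to\Sigma$.

Each entry of $\nabla\Psi(\theta^*)$ has variance $O(\Delta/N)$. Thus $\nabla\Psi(\theta^*)=\Gamma_N+o_p(1)$, where $\Gamma_N=\mathbb E\nabla\Psi(\theta^*)$ is bounded.

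Let $\hat\Sigma^*$ be $\hat\Sigma$ evaluated at $\theta^*$. Its mean is $\Sigma_N+o(1)$. Each of its entries is an average of $N$ terms of size $O(\Delta)$, and each term depends on $O(\Delta)$ others. The variance is therefore $O(\Delta^3/N)$, and $\hat\Sigma^*=\Sigma_N+o_p(1)$.

**Step 4: the estimator.** Return to the original law. On $\mathcal E$, the function $F(\theta^*)-F(\theta)+\bar E(\theta)$ vanishes at $\theta^*$ and has norm at least $c_0|\theta-\theta^*|/2$. Since $\theta^*$ is interior, its Jacobian there has smallest singular value at least $c_0/2$. By (S8) and (S9), the smallest singular value of $\Gamma_N$ is at least $c_0/2-o(1)$.

Theorem 4 gives $\hat\theta-\theta^*=O_p(N^{-1/2})$. The residuals have bounded first and second derivatives, so

$$\hat\Gamma=\Gamma_N+o_p(1),\qquad \hat\Sigma=\hat\Sigma^*+O_p(\Delta/\sqrt N)=\Sigma_N+o_p(1).$$

With probability tending to one, $\hat\theta$ is interior and $\hat\Gamma'\Psi(\hat\theta)=0$. A Taylor expansion about $\hat\theta$ then gives

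$$\sqrt N(\hat\theta-\theta^*)=-(\hat\Gamma'\hat\Gamma)^{-1}\hat\Gamma'\sqrt N\Psi(\theta^*)+o_p(1).$$

Every subsequence has a further subsequence along which $\Gamma_N$ converges to a matrix of full column rank and $\Sigma_N$ converges to a positive definite matrix. Slutsky's theorem gives both conclusions along that subsequence, and hence along the whole sequence. ∎
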